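\documentclass{amsart}
\usepackage{amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pp}{\mathcal P}
\newcommand{\f}{\mathcal F}
\newcommand{\N}{\mathbb N}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dtv}{\mathrm d_{TV}}
\newcommand{\eps}{\varepsilon}

\title[Duality for infinite product models]{Kakutani-type criteria for the $L^1$-$L^\infty$ duality of infinite product models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the robust $L^1$-$L^\infty$ duality, on the completed $\sigma$-algebra, for the family of all products $\bigotimes_k P_k$ with $P_k\in\pp_k$, where each $\pp_k$ is a dominated model on a standard Borel space. The product is pre-Hahn-localizable in the sense of Klein and K\"ostenberger if and only if a series of test sizes converges. Under the continuum hypothesis this also characterizes the duality. If the factors have bounded finite cardinality, or are sets of translates of log-concave densities on the line, we prove that the duality holds in every forcing extension if and only if one of a sequence of Kakutani-type series converges. For these factors the two criteria give a complete trichotomy. For example, suppose that bits $\theta_k$ are observed as $\theta_k\sqrt{2r\log k}$ plus independent standard Gaussian noise. The duality is false for $r<1$, true for $r>1$, and independent of ZFC for $r=1$, whereas a Borel estimator can recover all but finitely many bits almost surely only for $r>4$.
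\end{abstract}

\maketitle

\section{Introduction}

Let $\pp$ be a $\sigma$-convex family of probability measures on $(\Omega,\f)$, and let $\ca(\pp)$ be the space of finite signed measures dominated by some member of $\pp$. Klein and K\"ostenberger \cite{KK} represent the dual of $\ca(\pp)$ by bounded functions whenever $\pp$ is pre-Hahn-localizable with strictly disjoint supports. This means that the model splits into dominated pieces living on disjoint sets. Their Hahn-extension of $\f$ lies in the completion $\f^\pp$, so they obtain
\begin{equation}\label{eq:duality}
\ca(\pp)'\simeq\mathbb L^\infty(\f^\pp,\pp).
\end{equation}
For infinite sequences of observations, their main source of disjoint supports is a strongly consistent estimator. They also discuss selected families of product measures by means of Kakutani's theorem \cite[Section 5.1]{KK}.

Kakutani's theorem does split every infinite product of dominated models into dominated, mutually singular classes. But it compares only two measures at a time, and the duality requires all the classes to be separated simultaneously. This leads to the following question.

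\begin{question}
For which sequences of dominated models does the infinite product satisfy \eqref{eq:duality}?
\end{question}

We give two series criteria. The first characterizes pre-Hahn-localizability for all dominated factors on standard Borel spaces, and answers the question under the continuum hypothesis (CH). The second decides whether CH is needed, for factors of bounded finite cardinality and for log-concave location models on the line. It involves series $K_0\ge K_1\ge\cdots$. Here $K_0$ is Kakutani's series and, for factors of bounded cardinality, $K_1$ governs Borel estimability. Convergence of any one $K_n$ implies the duality. If they all diverge, the duality fails in a forcing extension.

All cases occur in the Gaussian sequence model
\begin{equation}\label{eq:gauss}
Y_k=\theta_k\sqrt{2r\log k}+\xi_k,\qquad \theta\in\{0,1\}^\N,
\end{equation}
with independent standard normal $\xi_k$ and known $r>0$. In the table, recovery means that under every $\theta$ almost surely only finitely many bits are estimated wrongly.

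\begin{center}
\begin{tabular}{cccc}
\toprule
Signal & Pre-Hahn-localizable & Duality & Borel recovery\\
\midrule
$r<1$ & no & false & no\\
$r=1$ & yes & independent of ZFC & no\\
$1<r\le4$ & yes & true & no\\
$r>4$ & yes & true & yes\\
\bottomrule
\end{tabular}
\end{center}

Thus the theory of \cite{KK} applies well beyond estimable parameters. On the other hand, its assumption of strictly disjoint supports is substantial even for Gaussian product measures.

Our negative results concern $\f^\pp$, and hence every Hahn-extension. They do not concern extensions of the measures to sets outside their completions. Independence statements presuppose that ZFC is consistent.

\subsection{Related Work and Contribution}
Supports and duality in non-dominated models are studied by Cohen \cite{Cohen}, by Liebrich, Maggis and Svindland \cite{LMS}, and in the older theory of majorized experiments \cite{LMY}. Lemma \ref{lem:supports} below and the use of CH to make supports disjoint are standard in this circle of ideas.

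That an $L^1$-$L^\infty$ duality can be undecidable is also known. De Pauw \cite{DP} proves this for certain Hausdorff measures, by an argument with horizontal and vertical lines which he attributes to Fremlin. Our contribution is to determine exactly where undecidability occurs in the above class of models. The negative half of this requires no grid of lines. It uses a forcing built from product priors and posterior resampling. The forcing borrows from Silver forcing and from forcing with sets that are non-null for some measure in a given family; see \cite{Zap}.

Lev, Peled and Peres \cite{LPP} study almost sure Borel detection and recovery of infinite signals in Gaussian noise. Obstructing detection by a mixture, and finding the mixture by a minimax theorem, are ideas used there. The constants $1$ and $4$ in the table are familiar from sparse detection \cite{DJ} and exact support recovery \cite{BNST}.

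Our construction of disjoint supports combines a voting argument with a transfinite induction of the kind used by Davies \cite{Davies} and Komj\'ath \cite{Komjath}; see \cite{SS}. It yields a decoder which, like the strategies in infinite hat puzzles \cite{HT}, can outperform every Borel rule.

\subsection{Organisation}
Section \ref{sec:prelim} fixes notation and reduces the duality to a separation property. Section \ref{sec:main} states and proves the criteria. Section \ref{sec:examples} contains examples and shows that the positive result needs some restriction on the factors. Section \ref{sec:tests} applies the results to Kraft's theorem on tests.

\section{Preliminaries and Notation}\label{sec:prelim}

For $k\in\N=\{1,2,\dots\}$, let $\pp_k$ be a non-empty dominated family of probability measures on a standard Borel space $\Omega_k$. Let $(\Omega,\f)$ be the product space, and put
\[
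\Theta=\prod_k\pp_k,\qquad P_\theta=\bigotimes_k\theta_k,\qquad \pp=\co_\sigma\{P_\theta\mid\theta\in\Theta\},
\]
where $\co_\sigma$ denotes the set of countable convex combinations. The $\sigma$-algebra $\f^\pp$ is the intersection of the completions of $\f$ under the members of $\pp$. The space $\mathbb L^\infty(\f^\pp,\pp)$ consists of the bounded $\f^\pp$-measurable functions modulo quasi-sure equality. Integration embeds it isometrically into $\ca(\pp)'$. We say that \emph{the duality holds} if this embedding is onto.

Densities are denoted by lower-case letters. A test is a measurable function $\phi$ with values in $[0,1]$, and $P(\phi)=\int\phi\,dP$. The Hellinger metric and the total variation distance are given by
\[
h^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad \dtv(P,Q)=1-\int\min(p,q).
\]
They satisfy $h^2\le\dtv\le\sqrt2\,h$. The affinity $1-h^2$ is multiplicative over countable products \cite{Kak}. In particular, $h^2(P_\theta,P_{\theta'})\le\sum_kh^2(\theta_k,\theta'_k)$.

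Each $\pp_k$ is separable in total variation. Replacing it by a countable dense subset changes neither $\ca(\pp)$, nor $\f^\pp$, nor the series defined below. We therefore assume that every $\pp_k$ is countable.

Write $\theta\sim\theta'$ if $\sum_kh^2(\theta_k,\theta_k')<\infty$, and call the equivalence classes \emph{Kakutani classes}. If $\theta\not\sim\theta'$, then $P_\theta\perp P_{\theta'}$. For each class $C$, fix $\theta\in C$. Let $Q_C\in\pp$ be a mixture, with positive weights, of the countably many $P_{\theta'}$ for which $\theta'$ differs from $\theta$ in finitely many places. Every measure in the class is a total variation limit of these, so $Q_C$ dominates the class. The $Q_C$ are pairwise singular, and $\ca(\pp)$ is the $\ell^1$-sum of the spaces $L^1(Q_C)$. The same approximation shows that the probability of a tail event is constant on each class.

We will repeatedly use that a series of independent $[0,1]$-valued variables converges almost surely if its expectation is finite, and diverges almost surely otherwise.

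Following \cite{KK}, $\pp$ is \emph{pre-Hahn-localizable} if there are a family $\mathcal Q\subseteq\ca(\pp)$ of probability measures and sets $S_Q\in\f$ such that $Q(S_R)=\delta_{QR}$ for $Q,R\in\mathcal Q$, and every member of $\pp$ is dominated by a member of $\co_\sigma(\mathcal Q)$. The supports are \emph{strictly disjoint} if the $S_Q$ are pairwise disjoint as sets.

\begin{lemma}\label{lem:supports}
The model $\pp$ is pre-Hahn-localizable if and only if there are $S_C\in\f$ with $Q_C(S_{C'})=\delta_{CC'}$. Moreover, the following are equivalent:
\begin{enumerate}
\item The duality holds.
\item There are pairwise disjoint $S_C\in\f$ with $Q_C(S_C)=1$.
\item $\pp$ is pre-Hahn-localizable with strictly disjoint supports.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $\mathcal Q=\{Q_C\}$ proves the ``if'' part and (2)$\Rightarrow$(3). Conversely, given $\mathcal Q$, let $Q_C\ll R=\sum_j\lambda_jR_j$ with $R_j\in\mathcal Q$ and $\lambda_j>0$. On $U=\bigcup_jS_{R_j}$, every member of $\pp$ is dominated by $R$. On $S_C=U\cap\{dQ_C/dR>0\}$ it is therefore dominated by $Q_C$. Hence $Q_{C'}(S_C)=\delta_{CC'}$.

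The implication (3)$\Rightarrow$(1) is \cite[Section 4]{KK}. One represents a functional on each $L^1(Q)$ and pastes the representing functions along the supports. The result is $\f^\pp$-measurable, because each member of $\pp$ lives on countably many supports.

For (1)$\Rightarrow$(2) we use an idea of McShane; see \cite{DP}. Give the classes distinct labels $u(C)\in[0,1]$, and let $f$ represent the functional $\sum_C\mu_C\mapsto\sum_Cu(C)\mu_C(\Omega)$, where $\mu_C\ll Q_C$. Then $f=u(C)$ holds $Q_C$-almost surely. Choose a Borel set $S_C\subseteq\{f=u(C)\}$ of full $Q_C$-measure.
\end{proof}

\section{The two series criteria}\label{sec:main}

We state all results first and prove them in the subsections that follow. For $c\in(0,1)$ let
\[
\sigma_k(c)=\sup_{P\in\pp_k}\inf\bigl\{P(\phi)\bigm|\phi\text{ is a test},\ Q(\phi)\ge c\,h^2(P,Q)\text{ for all }Q\in\pp_k\bigr\}.
\]
This is the size a test needs in order to have power proportional to the squared Hellinger distance. The first criterion is
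\begin{equation}\tag{S}
\sum_k\sigma_k(c)<\infty\quad\text{for some }c\in(0,1).
\end{equation}

\begin{theorem}\label{thm:S}
For arbitrary dominated factors, $\pp$ is pre-Hahn-localizable if and only if \textup{(S)} holds. The duality implies \textup{(S)}, and under CH it is equivalent to \textup{(S)}.
\end{theorem}

For the second criterion, consider the weighted testing error
\[
\Psi_{P,Q}(t)=\int\min(p,tq)=\min_E\bigl(P(E)+t\,Q(E^c)\bigr),\qquad 0\le t\le1.
\]
Write $\Psi^n$ for the $n$-fold iterate of $\Psi=\Psi_{P,Q}$, with $\Psi^0(t)=t$. The function $\Psi$ is non-decreasing and concave, and $0\le\Psi(t)\le t$. Hence, for $s,t\in[0,1]$,
\begin{equation}\label{eq:psi}
\Psi^{n+1}\le\Psi^n,\qquad\Psi^n(st)\ge s\,\Psi^n(t),\qquad\Psi^n(1)\ge\Psi(1)^n.
\end{equation}
Put
\[
\kappa_{k,n}=\sup_{P,Q\in\pp_k}h^2(P,Q)\,\Psi_{P,Q}^n(1),\qquad K_n=\sum_k\kappa_{k,n}.
\]
The second criterion is
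\begin{equation}\tag{K}
K_n<\infty\quad\text{for some }n.
\end{equation}

\begin{definition}
The factors are \emph{tame} if one of the following holds.
\begin{enumerate}
\item[(T1)] There is $m\in\N$ such that every $\pp_k$ has at most $m$ elements.
\item[(T2)] Every $\pp_k$ is a set of translates of a log-concave density $f_k$ on $\mathbb R$.
\end{enumerate}
\end{definition}

Case (T2) includes the Gaussian sequence model over an arbitrary product set of means.

\begin{theorem}\label{thm:pos}
If the factors are tame and \textup{(K)} holds, then the duality holds.
\end{theorem}

In a forcing extension, we keep the countable families $\pp_k$ and form $\Theta$ and $\pp$ anew.

\begin{theorem}\label{thm:neg}
For arbitrary dominated factors, if \textup{(K)} fails, then the duality fails in some forcing extension.
\end{theorem}

\begin{corollary}[Trichotomy]\label{cor:tri}
For tame factors, exactly one of the following cases occurs.
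\begin{enumerate}
\item \textup{(K)} holds. Then the duality holds in every forcing extension.
\item \textup{(S)} holds and \textup{(K)} fails. Then the duality holds in some forcing extensions and fails in others.
\item \textup{(S)} fails. Then the duality fails in every forcing extension.
\end{enumerate}
\end{corollary}

When the behaviour of the series is provable, as in our examples, the duality is accordingly provable in ZFC, independent of ZFC, or refutable in ZFC. Estimability corresponds to just the level $n=1$ of (K).

\begin{proposition}\label{prop:est}
Assume \textup{(T1)}. There is a Borel map $\hat\theta\colon\Omega\to\Theta$ with $P_\theta(\hat\theta\sim\theta)=1$ for all $\theta$ if and only if $K_1<\infty$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:S}}

The following lemma turns a large test size into a mixture that is hard to detect.

\begin{lemma}\label{lem:mix}
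Let $k\in\N$ and $0<c\le1/4$. There are $P\in\pp_k$ and a finitely supported probability $\nu$ on $\pp_k$ such that $M=\int Q\,\nu(dQ)$ and $e=\int h^2(P,Q)\,\nu(dQ)$ satisfy
\[
M\ge P/2,\qquad\sigma_k(c)/2\le e\le1/2,\qquad h^2(P,M)\le9ce.
\]
\end{lemma}

\begin{proof}
If $\sigma_k(c)=0$, take $\nu=\delta_P$ for any $P$. Otherwise, let $\lambda$ range over finitely supported non-negative weights on $\pp_k$, and write
\[
s=\sum_Q\lambda_Q,\qquad\ell=\sum_Q\lambda_Qq,\qquad a=\sum_Q\lambda_Qh^2(P,Q).
\]
The tests form a weak*-compact convex subset of $L^\infty$ of a dominating measure. By Sion's minimax theorem \cite{Sion}, the infimum in the definition of $\sigma_k(c)$ equals
\begin{equation}\label{eq:minimax}
\inf_\phi\sup_\lambda\Bigl(ca+\int\phi\,(p-\ell)\Bigr)=\sup_\lambda\Bigl(ca-\int(\ell-p)^+\Bigr).
\end{equation}
Choose $P$ and $\lambda$ with $ca-\int(\ell-p)^+\ge\sigma_k(c)/2$. Then
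\[
s-1\le\int(\ell-p)^+\le ca\le cs,
\]
so $s\le2$. Put $\nu=c\lambda+(1-cs)\delta_P$. Then $e=ca$, and the first two assertions follow.

The density of $M$ is $p+cu$, where $u=\ell-sp$. Let $v=\sum_Q\lambda_Q(\sqrt q-\sqrt p)^2$, so that $\int v=2a$. By Cauchy--Schwarz, $u^2\le2v(\ell+sp)$. On $\{\ell\le2p\}$ this gives $u^2\le8pv$, and hence
\[
(\sqrt{p+cu}-\sqrt p)^2\le8c^2v.
\]
On $\{\ell>2p\}$ we have $0\le u\le2(\ell-p)$, and hence
\[
(\sqrt{p+cu}-\sqrt p)^2\le cu\le2c(\ell-p).
\]
Integrating yields $2h^2(P,M)\le16c^2a+2c^2a=18ce$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:S})]
Assume (S), and fix a class $C$ and $\theta\in C$. Choose tests $\phi_k$ with $\sum_k\theta_k(\phi_k)<\infty$ and $Q(\phi_k)\ge c\,h^2(\theta_k,Q)$ for all $Q\in\pp_k$. The tail event
\[
S_C=\Bigl\{\omega\Bigm|\sum_k\phi_k(\omega_k)<\infty\Bigr\}
\]
has probability one under $P_\theta$, and therefore under $Q_C$. It has probability zero under every $P_{\theta'}$ with $\theta'\notin C$. By Lemma \ref{lem:supports}, $\pp$ is pre-Hahn-localizable.

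Now let (S) fail. We can split $\N$ into consecutive finite intervals $I_1,I_2,\dots$ and apply Lemma \ref{lem:mix} with $c=2^{-j-1}$ on $I_j$, in such a way that $1\le\sum_{k\in I_j}e_k\le2$. The resulting measures satisfy $\sum_kh^2(P_k,M_k)<\infty$ and $h^2(P_k,M_k)<1$. Thus $M=\bigotimes_kM_k$ is not singular to $P_\theta$, where $\theta=(P_k)_k$.

Since $\sum_ke_k=\infty$, almost every $\theta'$ drawn from $\bigotimes_k\nu_k$ lies outside the class $C$ of $\theta$. A set $S_C$ as in Lemma \ref{lem:supports} would satisfy $P_\theta(S_C)=1$ and, by Fubini's theorem, $M(S_C)=0$. So $\pp$ is not pre-Hahn-localizable, and the duality fails.

Finally, assume (S) and CH. Enumerate the classes in order type at most $\omega_1$, and remove from each $S_C$ the countably many earlier supports. The sets become disjoint and keep full measure.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

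We attach to each $\theta$ a set $T_\theta$ of typical observations. These sets may overlap, so an observation drawn from $P_\theta$ can also be typical for a rival parameter. The main point is that a vote among finitely many suitably chosen rivals recovers the class of $\theta$.

\begin{definition}
A \emph{voting scheme} with depth $n\ge1$ and $L$ types consists of maps $\tau_k\colon\pp_k\times\pp_k\to\{1,\dots,L\}$, weights $w_{k,j}^\tau\ge0$ for $0\le j\le n$, and Borel sets $E_{k,j}^\tau(P)\subseteq\Omega_k$ for $1\le j\le n$ and $P\in\pp_k$. Writing
\[
G_{k,j}^\tau(Q)=\bigcup_{P:\,\tau_k(P,Q)=\tau}E_{k,j}^\tau(P)^c,
\]
we require the following for all types $\tau$ and all $1\le j\le n$.
\begin{enumerate}
\item[(V1)] $h^2(P,Q)\le w_{k,n}^\tau$ whenever $\tau_k(P,Q)=\tau$.
\item[(V2)] $w_{k,j}^\tau\,Q(G_{k,j}^\tau(Q))\le w_{k,j-1}^\tau$ for all $k$ and $Q\in\pp_k$.
\item[(V3)] $\sum_kw_{k,0}^\tau<\infty$ and $\sum_kw_{k,j}^\tau\sup_{P\in\pp_k}P(E_{k,j}^\tau(P))<\infty$.
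\end{enumerate}
\end{definition}

One may think of $E(P)$ as a rejection region for $P$. Then $G(Q)$ is the event that some rival of $Q$ of the given type is not rejected.

\begin{lemma}\label{lem:scheme}
Tame factors satisfying \textup{(K)} admit a voting scheme.
\end{lemma}

\begin{proof}
Fix $n\ge1$ with $K_n<\infty$. For a pair $(P,Q)$, put $t_j=\Psi_{P,Q}^j(1)$. Choose sets $E_j$ with $t_j=P(E_j)+t_{j-1}\beta_j$, where $\beta_j=Q(E_j^c)$. Let $b_j=\beta_{j+1}\cdots\beta_n$, with $b_n=1$. Unfolding the recursion gives
\begin{equation}\label{eq:unfold}
b_j\beta_j=b_{j-1},\qquad\Psi_{P,Q}^n(1)=b_0+\sum_{j=1}^nb_jP(E_j).
\end{equation}
Below, types that do not occur at $k$ receive zero weights and empty sets.

In case (T1), number the elements of each $\pp_k$, and let the type of a pair be its pair of indices. For the type $\tau$ of $(P,Q)$, put $w_{k,j}^\tau=h^2(P,Q)b_j$, $E_{k,j}^\tau(P)=E_j$, and $E_{k,j}^\tau(P')=\varnothing$ for $P'\ne P$. Then (V1)--(V3) follow from \eqref{eq:unfold}.

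In case (T2) we use three types. Type 1 consists of the pairs with $h^2\le1/8$. For these $\Psi(1)=1-\dtv\ge1/2$, so $h^2\le2^n\kappa_{k,n}$ by \eqref{eq:psi}. Take all weights equal to $2^n\kappa_{k,n}$ and all sets $E^1_{k,j}(P)$ empty.

Type 2 consists of the remaining pairs in which $Q$ is a shift of $P$ to the right. Let $\mu$ be the infimum of these shifts, and let $P^*,Q^*$ have densities $f_k$ and $f_k(\cdot-\mu)$. Translation invariance and continuity of shifts in $L^1$ give $\Psi_{P^*,Q^*}^n(1)\le8\kappa_{k,n}$. By log-concavity the likelihood ratio of $Q^*$ to $P^*$ is non-decreasing. So for this pair we may take $E_j=(x_j,\infty)$ with $x_j\in[-\infty,\infty]$.

Put $w_{k,j}^2=b_j$, and put $E_{k,j}^2(P)=(a+x_j,\infty)$ if $P$ has density $f_k(\cdot-a)$. If $Q$ has density $f_k(\cdot-a')$, then $G_{k,j}^2(Q)\subseteq(-\infty,a'-\mu+x_j]$, and this half-line has $Q$-measure $\beta_j$. Again \eqref{eq:unfold} gives (V1)--(V3). Type 3, the shifts to the left, is symmetric.
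\end{proof}

Fix a voting scheme, and let $N=2L(n-1)+1$. We define the \emph{vote} $V(\theta^1,\dots,\theta^N)\in\Theta$ coordinatewise. Consider the closed Hellinger balls that are centred at some $\theta_k^i$ and contain more than half of $\theta_k^1,\dots,\theta_k^N$, counted with multiplicity. Let $V_k$ be the centre of such a ball of least radius, breaking ties by the index $i$.

If more than half of the $\theta_k^i$ lie within distance $d$ of a measure $Q$, then the least radius is at most $2d$. Since two majorities intersect,
\begin{equation}\label{eq:vote}
h(V_k,Q)\le3d.
\end{equation}

For $\theta\in\Theta$ and $\Gamma\subseteq\Theta$, put
\[
T_\theta=\Bigl\{\omega\Bigm|\sum_{k:\,\omega_k\in E_{k,j}^\tau(\theta_k)}w_{k,j}^\tau<\infty\text{ for all }\tau,j\Bigr\},\qquad T(\Gamma)=\bigcup_{\theta\in\Gamma}T_\theta.
\]
By (V3), $P_\theta(T_\theta)=1$. As $T_\theta$ is a tail event, $Q_C(T_\theta)=1$ for $\theta\in C$.

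\begin{lemma}\label{lem:closure}
Let $\Gamma\subseteq\Theta$ be closed under $V$, and let $C$ be a class disjoint from $\Gamma$. Then $T(\Gamma)$ is contained in a Borel $Q_C$-null set.
\end{lemma}

\begin{proof}
Otherwise $T(\Gamma)$ has positive outer $P_\theta$-measure for some $\theta\in C$. Call $D\subseteq\N$ \emph{$(\tau,j)$-small} if $\sum_{k\in D}w_{k,j}^\tau<\infty$. By (V3), $\N$ is $(\tau,0)$-small. Put
\[
D^\tau(\theta')=\{k\mid\tau_k(\theta_k',\theta_k)=\tau\}.
\]

Let $D$ be $(\tau,j-1)$-small. By (V2), for $P_\theta$-almost every $\omega$ the set $\{k\in D\mid\omega_k\in G_{k,j}^\tau(\theta_k)\}$ is $(\tau,j)$-small. Take such an $\omega$, and take any $\theta'$ with $\omega\in T_{\theta'}$. For each $k\in D\cap D^\tau(\theta')$, the point $\omega_k$ lies in $E_{k,j}^\tau(\theta_k')$ or in $G_{k,j}^\tau(\theta_k)$. Therefore $D\cap D^\tau(\theta')$ is $(\tau,j)$-small. Note that the exceptional null set does not depend on $\theta'$.

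We can now choose $\theta^1,\dots,\theta^N\in\Gamma$ successively so that
\begin{equation}\label{eq:small}
\bigcap_{i\in I}D^\tau(\theta^i)\text{ is }(\tau,|I|)\text{-small for all }\tau\text{ and all }I\text{ with }|I|\le n.
\end{equation}
Indeed, at each step we apply the preceding paragraph to the finitely many intersections with $|I|<n$ already formed, including $\N$ for $I=\varnothing$. We pick $\omega\in T(\Gamma)$ outside the exceptional null sets, and then $\theta^i\in\Gamma$ with $\omega\in T_{\theta^i}$.

Call $\tau$ \emph{frequent at $k$} if $k\in D^\tau(\theta^i)$ for at least $n$ indices $i$. Let $d_k^2$ be the sum of $w_{k,n}^\tau$ over the types frequent at $k$. By \eqref{eq:small}, $\sum_kd_k^2<\infty$. At each $k$, at most $L(n-1)<N/2$ indices have a type that is not frequent. By (V1), all other indices satisfy $h(\theta_k^i,\theta_k)\le d_k$. Now \eqref{eq:vote} gives $V(\theta^1,\dots,\theta^N)\sim\theta$. This vote lies in $\Gamma\cap C$, a contradiction.
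\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:pos})]
We prove the following by induction on $|\Gamma|$. If $\Gamma$ is closed under $V$, then the classes $C$ meeting $\Gamma$ have pairwise disjoint Borel sets $S_C\subseteq T(\Gamma)$ with $Q_C(S_C)=1$. The case $\Gamma=\Theta$ and Lemma \ref{lem:supports} then give the theorem.

If $\Gamma$ is countable, the countably many pairwise singular measures $Q_C$ have disjoint Borel sets of full measure. Intersect the set for $C$ with $T_\theta$ for some $\theta\in C\cap\Gamma$.

If $\Gamma$ is uncountable, enumerate it in order type $|\Gamma|$, and let $\Gamma_\xi$ be the closure under $V$ of its first $\xi$ elements. Since $V$ has finitely many arguments, the $\Gamma_\xi$ form a continuous increasing chain of sets of smaller cardinality. Each class $C$ meeting $\Gamma$ thus has a unique level $\xi$ such that it meets $\Gamma_{\xi+1}$ but not $\Gamma_\xi$.

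Take the set for $C$ provided by the induction hypothesis for $\Gamma_{\xi+1}$. Using Lemma \ref{lem:closure}, remove from it a Borel $Q_C$-null set containing $T(\Gamma_\xi)$. Sets of the same level are disjoint by the induction hypothesis. Sets of lower levels lie in $T(\Gamma_\xi)$, so they are disjoint from those of level $\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

Assume that (K) fails. Split $\N$ into consecutive finite blocks, and choose $P_k,Q_k\in\pp_k$ so that the terms $h^2(P_k,Q_k)\Psi_{P_k,Q_k}^j(1)$ sum to at least one over the $j$-th block. Abbreviate $h_k=h(P_k,Q_k)$ and $\Psi_k=\Psi_{P_k,Q_k}$. By \eqref{eq:psi},
\begin{equation}\label{eq:div}
\sum_kh_k^2\,\Psi_k^n(1)=\infty\qquad\text{for all }n.
\end{equation}
In this subsection $\theta\in2^\N$ denotes the parameter that uses $P_k$ if $\theta_k=0$ and $Q_k$ if $\theta_k=1$.

For $\eps\in[0,1]^\N$, let $\pi_\eps$ be the law of independent bits with means $\eps_k$. Call $\pi_\eps$ \emph{deep} if
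\begin{equation}\label{eq:deep}
\sum_{k:\,\eps_k\le1/2}h_k^2\,\Psi_k^n(\eps_k)=\infty\qquad\text{for all }n\ge0.
\end{equation}
Fair coin tossing is deep by \eqref{eq:psi} and \eqref{eq:div}. Changing finitely many $\eps_k$ preserves deepness. The case $n=0$ shows that a deep measure gives mass zero to every Kakutani class.

\begin{lemma}[Resampling]\label{lem:resample}
Draw $\theta$ from a deep $\pi_\eps$ and $\omega$ from $P_\theta$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\omega$. Then, for almost every $\theta'$, the conditional law of $\omega$ given $\theta'$ is $P_{\theta'}$, and that of $\theta$ is a deep measure $\pi_{\eps'}$.
\end{lemma}

\begin{proof}
The pairs $(\theta,\omega)$ and $(\theta',\omega)$ have the same law, which gives the first assertion. The triples $(\theta_k,\omega_k,\theta_k')$ are independent. So the conditional law of $\theta$ is $\pi_{\eps'}$, with $\eps_k'=\Pr(\theta_k=1\mid\theta_k')$.

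Let $\eps_k\le1/2$ and $Z=\Pr(\theta_k=1\mid\omega_k)$. Then
\begin{equation}\label{eq:flip}
\Pr(\theta_k=1,\theta_k'=0)=\mathbb E[Z(1-Z)]=\int\frac{(1-\eps_k)p_k\cdot\eps_kq_k}{(1-\eps_k)p_k+\eps_kq_k}\ge\frac14\Psi_k(\eps_k).
\end{equation}
By Jensen's inequality this probability is at most $\eps_k(1-\eps_k)$. On $\{\theta_k'=0\}$ we therefore have $\Psi_k(\eps_k)/4\le\eps_k'\le1/2$, and so $\Psi_k^n(\eps_k')\ge\Psi_k^{n+1}(\eps_k)/4$. These events are independent and have probability at least $1/2$. Hence \eqref{eq:deep} holds for $\eps'$ almost surely.
\end{proof}

We now define the forcing; see \cite{Jech} for the general theory. Let $\mathfrak c=2^{\aleph_0}$, and let $\Lambda$ be a set of cardinality $\mathfrak c^+$. For countable $J\subseteq\Lambda$ put $X_J=(2^\N)^J$. A measure on $X_J$ is \emph{deep} if it is a product of deep measures, one for each row $\alpha\in J$. Subsets of $X_J$ are identified with their preimages in $X_{J'}$ for $J'\supseteq J$.

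A \emph{condition} is a compact set $A\subseteq X_J$, together with its countable domain $J=J(A)$, such that $\pi(A)>0$ for some deep $\pi$. We put $A'\le A$ if $J(A')\supseteq J(A)$ and $A'\subseteq A$.

For each bit, the conditions on which it is constant are dense. Thus a generic filter determines a point $\dot x\in(2^\N)^\Lambda$. A condition $A$ is closed, so it forces $\dot x\in A$. Inclusions between Borel sets are absolute, so $A$ also forces $\dot x$ into every ground model Borel superset of $A$. As usual, Borel sets are reinterpreted in the extension through their codes.

\begin{lemma}\label{lem:read}
If $A$ forces $\dot z\in2^\N$, then there are $A'\le A$ and a continuous $f\colon A'\to2^\N$ such that $A'$ forces $\dot z=f(\dot x)$.
\end{lemma}

\begin{proof}
Put $A_1=A$, and choose a deep $\pi_1$ and $\delta>0$ with $\pi_1(A_1)>\delta$. We construct decreasing conditions $A_l$, deep measures $\pi_l$, and increasing finite sets $F_l\subseteq J(A_l)\times\N$ with these properties:
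\begin{itemize}
\item $\pi_l(A_l)>\delta$;
\item $\pi_{l+1}$ and $\pi_l$ agree on the bits in $F_l$;
\item every non-empty piece of $A_{l+1}$ obtained by fixing the bits in $F_l$ is a condition deciding $\dot z(l)$.
\end{itemize}

Given $A_l$, $\pi_l$ and $F=F_l$, factor $\pi_l=\pi^F\otimes\pi^*$ according to the bits in $F$ and the other bits. There are only finitely many possible sections of $A_l$ in $2^F$. By Fubini's theorem, there is therefore $U\subseteq2^F$ with $\pi^F(U)>\delta$ such that the compact set $W=\{y\mid U\times\{y\}\subseteq A_l\}$ has positive $\pi^*$-measure.

Go through the elements $s\in U$ one at a time. Extend $\{s\}\times W$ to a condition $\{s\}\times W'$ deciding $\dot z(l)$, possibly on a larger domain, and replace $W$ by $W'$. This can be continued because changing the law of finitely many bits preserves deepness, so $\{s'\}\times W'$ is a condition for every $s'\in2^F$.

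At the end, $W$ has positive measure under some product measure $\pi^{**}$ for which $\pi^F\otimes\pi^{**}$ is deep. By martingale convergence, conditioning $\pi^{**}$ on suitable values of finitely many bits achieves $\pi^{**}(W)>\delta/\pi^F(U)$. Put $A_{l+1}=U\times W$ and $\pi_{l+1}=\pi^F\otimes\pi^{**}$.

We choose $F_l$ after $\pi_l$ is known. Let $J=\bigcup_lJ(A_l)$. By bookkeeping we arrange the following for every $\alpha\in J$ and every $n$. At some stage $l$, the set $F_l$ contains an initial segment of row $\alpha$ of length at least $n$, on which the $n$-th series \eqref{eq:deep} for that row of $\pi_l$ sums to at least $n$.

The laws of the bits stabilize, and they define a product measure $\pi$ on $X_J$. It is deep, because $\Psi_k^n$ decreases in $n$. Each $A_j$ is closed, so weak convergence gives $\pi(A_j)\ge\limsup_l\pi_l(A_j)\ge\delta$. Thus $A'=\bigcap_jA_j$ is a condition. Let $f(x)(l)$ be the value decided by the piece of $A_{l+1}$ that contains $x$.
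\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:neg})]
After Borel isomorphisms, we may assume that each $\Omega_k$ is compact metrizable. Fix a countable base $(O_i)$ of $\Omega$. Code the $\sigma$-compact subsets of $\Omega$ by $z\in2^{\N\times\N}\cong2^\N$, through
\[
B(z)=\bigcup_j\Bigl(\Omega\setminus\bigcup_{i:\,z(i,j)=1}O_i\Bigr).
\]
The relations $P_\theta(B(z))=1$ and $B(z)\cap B(z')\ne\varnothing$ are Borel, the second by compactness.

Suppose that a condition $A_0$ forces the duality. By Lemma \ref{lem:supports} and inner regularity, there is a name for a map $\theta\mapsto z_\theta$ such that $A_0$ forces
\begin{equation}\label{eq:forced}
P_\theta(B(z_\theta))=1,\qquad B(z_\theta)\cap B(z_{\theta'})=\varnothing\quad\text{whenever }\theta\not\sim\theta'.
\end{equation}
We will make the support of a generic row meet that of a ground model parameter.

\emph{Step 1: reading the supports.} Let $\theta(x)$ be either a constant ground model parameter or a row $x_\alpha$. Say that $A\le A_0$ \emph{reads} $\theta(x)$ through $f$ if $f$ is continuous on $A$, $A$ forces $z_{\theta(\dot x)}=f(\dot x)$, and
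\[
P_{\theta(x)}(B(f(x)))=1\qquad\text{for all }x\in A.
\]
For a row we also require $\alpha\in J(A)$. Such conditions are dense below $A_0$. To see this, first apply Lemma \ref{lem:read}. The set of $x$ violating the displayed identity is null for every deep measure, since otherwise it would contain a condition contradicting \eqref{eq:forced}. Then pass to a compact subset of positive measure that avoids this set.

A subset of $\Lambda$ of cardinality $\mathfrak c$ contains the domains of only $\mathfrak c$ conditions. Closing off in $\omega_1$ steps, we obtain $\Lambda_0\supseteq J(A_0)$ of cardinality $\mathfrak c$ with the following property. For every $\theta'\in2^\N$, every $A\le A_0$ with domain in $\Lambda_0$ has an extension with domain in $\Lambda_0$ that reads $\theta'$. Fix $\alpha\in\Lambda\setminus\Lambda_0$.

\emph{Step 2: choosing the rival.} Let $A\le A_0$ read $x_\alpha$ through $f$, and let $\pi$ be deep with $\pi(A)>0$. Draw $x$ from $\pi$, and then draw $(\omega,\theta')$ from $\theta=x_\alpha$ as in Lemma \ref{lem:resample}. Let $\rho_{\theta,\theta'}$ be a Borel conditional law of $\omega$ given $(\theta,\theta')$.

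Given $x$, the law of $\omega$ is $P_{x_\alpha}$. Hence, almost surely on $\{x\in A\}$,
\begin{equation}\label{eq:first}
\rho_{x_\alpha,\theta'}(B(f(x)))=1.
\end{equation}
Given $\theta'$, the law $\pi'$ of $x$ is obtained from $\pi$ by replacing row $\alpha$ by $\pi_{\eps'}$. By Lemma \ref{lem:resample} and Fubini's theorem, we can fix $\theta'$ such that $\pi'$ is deep, \eqref{eq:first} holds on a compact $A_1\subseteq A$ with $\pi'(A_1)>0$, and
\begin{equation}\label{eq:second}
\int\rho_{\theta,\theta'}\,\pi_{\eps'}(d\theta)=P_{\theta'}.
\end{equation}

\emph{Step 3: reading the rival without changing row $\alpha$.} Factor $\pi'=\pi^0\otimes\pi^1$ according to $J^0=J(A)\cap\Lambda_0$ and $J^1=J(A)\setminus\Lambda_0$. Choose a compact $A_2\subseteq X_{J^0}$ with $\pi^0(A_2)>0$ such that the section of $A_1$ over every point of $A_2$ has positive $\pi^1$-measure. Then $A_2\le A_0$.

By Step 1, some $A_3\le A_2$ with domain in $\Lambda_0$ reads $\theta'$ through a function $g$. Let $\pi_3$ be deep with $\pi_3(A_3)>0$. On the domain $J(A_3)\cup J^1$, the set $A_1\cap A_3$ has positive measure under the deep measure $\pi_3\otimes\pi^1$.

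For each $y\in A_3$, the set $B(g(y))$ has full $P_{\theta'}$-measure. By \eqref{eq:second}, it has full $\rho_{x_\alpha,\theta'}$-measure for $\pi_{\eps'}$-almost every $x_\alpha$. Together with \eqref{eq:first}, this shows that almost every $x\in A_1\cap A_3$ satisfies
\[
B(f(x))\cap B(g(x))\ne\varnothing.
\]
Almost every $x$ also satisfies $x_\alpha\not\sim\theta'$, by deepness. A compact set of such points with positive measure is a condition below both $A$ and $A_3$. It forces the negation of \eqref{eq:forced}, a contradiction. So no condition forces the duality, and the duality fails in the generic extension.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof (Corollary \ref{cor:tri})]
Forcing preserves tameness and the numbers $\kappa_{k,n}$. It also preserves $\sigma_k(c)$, as one sees by using rational weights in \eqref{eq:minimax}. By Theorems \ref{thm:pos} and \ref{thm:S}, (K) implies (S), so the cases are exclusive. The conclusions follow from the three theorems and the fact that CH can be forced.
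\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:est})]
Let $\hat\theta_k$ maximize the likelihood of $\omega_k$. If $\theta_k=Q$, then $\hat\theta_k=P$ has probability at most $Q(p\ge q)\le\Psi_{P,Q}(1)$. So the expectation of $\sum_kh^2(\hat\theta_k,\theta_k)$ is at most $mK_1$.

If $K_1=\infty$, choose $P_k,Q_k$ with $\sum_kh_k^2\Psi_k(1)=\infty$, and draw $(\theta,\omega,\theta')$ by resampling with $\eps_k=1/2$. The bound \eqref{eq:flip} does not use deepness, and it gives $\Pr(\theta_k\ne\theta_k')\ge\Psi_k(1)/8$. Hence $\theta\not\sim\theta'$ almost surely. But a Borel map as in the statement would satisfy $\theta\sim\hat\theta(\omega)\sim\theta'$ almost surely.
\end{proof}

\section{Examples and a non-example}\label{sec:examples}

\begin{example}[The Gaussian sequence model]
We verify the table for \eqref{eq:gauss}. Let $\mu_k=\sqrt{2r\log k}$, and let $\bar\Phi$ be the standard normal tail function. Since $h_k^2\to1$, two parameters are equivalent exactly when they differ in finitely many places. For $k\ge2$ and either order of the two measures,
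\[
\Psi_k(t)=\bar\Phi(x)+t\,\bar\Phi(\mu_k-x),\qquad x=\frac{\mu_k}2-\frac{\log t}{\mu_k}.
\]
In particular $\Psi_k(1)\asymp k^{-r/4}(\log k)^{-1/2}$, so $K_1<\infty$ if and only if $r>4$.

If $t=k^{-\gamma+o(1)}$ with $0\le\gamma<r$, both summands equal $k^{-(r+\gamma)^2/(4r)+o(1)}$. Therefore
\[
\Psi_k^n(1)=k^{-\gamma_n+o(1)},\qquad\gamma_0=0,\qquad\gamma_{n+1}=\frac{(r+\gamma_n)^2}{4r}.
\]
The $\gamma_n$ increase to $r$ and stay strictly below it. Thus (K) holds if and only if $r>1$.

For $r\ge1$, the test $\mathbf 1\{Y_k>\mu_k+1\}$ of mean $0$ against mean $\mu_k$ has power $\bar\Phi(1)$. Its size is at most $k^{-1}\exp(-\sqrt{2\log k})$, which is summable. Together with the reflected test, this gives (S). For $r<1$, the Neyman--Pearson lemma shows that tests with power bounded away from zero have size at least $k^{-r+o(1)}$. So (S) fails.
\end{example}

\begin{example}[Erasures]
Suppose that the $k$-th bit is replaced by a blank with probability $p_k$, and is otherwise observed exactly. Then $h_k^2=1-p_k$, $\Psi_k(t)=p_kt$ and $\sigma_k(c)=0$. So (S) always holds, and
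\[
K_n=\sum_k(1-p_k)p_k^n.
\]
For $p_k=k^{-\delta}$ with $\delta>0$ the duality holds, although Borel recovery requires $\delta>1$. For $p_k=1/\log(k+2)$, or for constant $p_k\in(0,1)$, it is independent of ZFC.
\end{example}

\begin{example}[Identical finite factors]
Let every $\pp_k$ be the same finite family. By \eqref{eq:psi}, (K) holds if and only if its members are pairwise singular. If $Q\ll P$ for two distinct members, then $\sigma_k(c)$ is a positive constant for each $c$, and the duality is false. Otherwise the tests $\mathbf 1\{p=0\}$ give (S). Hence the duality is independent of ZFC exactly when no member dominates another and some two distinct members are not singular.
\end{example}

\subsection{A non-example}
Theorem \ref{thm:pos} needs some restriction on the factors. Let $\Omega_k=\{1,\dots,2^k\}^2$, and let $\pp_k$ consist of the uniform distributions on the rows and on the columns. Then $K_1\le\sum_k2^{-k}<\infty$.

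Put $X=\prod_k\{1,\dots,2^k\}$. The product model contains the uniform measures on all horizontal and all vertical lines of $X\times X$. By Lemma \ref{lem:supports}, the duality would give a set that is conull on every vertical line and null on every horizontal line. No such set exists if the least size of a non-null set is smaller than the least number of null sets covering $X$, and this inequality is consistent with ZFC \cite[Section 1]{DP}.

For general dominated factors, the proof of Theorem \ref{thm:pos} shows that a voting scheme is sufficient for the duality. We do not have an exact criterion without CH in that generality.

\section{Application to strictly unbiased tests}\label{sec:tests}

For non-empty $\mathcal H_0,\mathcal H_1\subseteq\pp$, the risk of an $\f^\pp$-measurable test is
\[
R(\phi)=\sup_{P\in\mathcal H_0}P(\phi)+\sup_{Q\in\mathcal H_1}Q(1-\phi).
\]
The test is strictly unbiased if $R(\phi)<1$. Kraft's identity \cite{Kraft} reads
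\begin{equation}\label{eq:kraft}
\inf_\phi R(\phi)=1-\dtv(\co\,\mathcal H_0,\co\,\mathcal H_1).
\end{equation}
It is extended in \cite[Section 6]{KK} to pre-Hahn-localizable models with strictly disjoint supports. For product models that hypothesis is also necessary.

\begin{corollary}
For arbitrary dominated factors, \eqref{eq:kraft} holds for all $\mathcal H_0,\mathcal H_1$ if and only if the duality holds. For tame factors, Kraft's identity therefore obeys the trichotomy of Corollary \ref{cor:tri}.
\end{corollary}

\begin{proof}
The duality implies \eqref{eq:kraft} by Lemma \ref{lem:supports} and the result just quoted. Conversely, split the measures $Q_C$ into two non-empty families $\mathcal H_0,\mathcal H_1$. Their convex hulls are at distance one, so there are tests with $R(\phi_j)\le2^{-j}$. The set $\{\phi_j\to1\}$ is null under $\mathcal H_0$ and conull under $\mathcal H_1$.

Label the classes by distinct elements of $2^\N$, and apply this to each non-constant digit. We obtain a map $\Omega\to2^\N$ that equals the label of $C$ almost surely under $Q_C$. Its fibres contain disjoint Borel supports.
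\end{proof}

The tests obtained in this way can be far better than any Borel test. Consider \eqref{eq:gauss} with $1<r\le4$. Since $\sum_k\Psi_k(1)=\infty$, there are consecutive finite blocks $I_j$ with $\prod_{k\in I_j}(1-\Psi_k(1))\le2^{-j}$. For $i=0,1$, let $\mathcal H_i$ consist of the $P_\theta$ such that $\sum_{k\in I_j}\theta_k\equiv i\pmod2$ for all large $j$. These hypotheses are disjoint unions of classes. By Theorem \ref{thm:pos} and Lemma \ref{lem:supports}, the indicator of a union of supports is a test of risk zero.

Now draw $\theta$ uniformly, subject to having parity $i$ on all blocks with $j>j_0$. On such a block the two mixtures differ by $2\bigotimes_{k\in I_j}\frac12(P_k-Q_k)$, where $P_k$ and $Q_k$ are the two normal laws. Their distance on the block is thus at most $2^{-j}$, and the full mixtures are at distance at most $2^{-j_0}$. As $j_0$ is arbitrary, every Borel test has risk at least one. So the Hahn-extension contains a perfect test for two Borel hypotheses that admit no strictly unbiased Borel test.

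\end{document}
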